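\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\ov}{\overline}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\col}{\mathrm{col}}

\title{How Often Must Greedy Clause Learning Restart?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Conflict-driven clause learning (CDCL) polynomially simulates resolution
if it restarts after every conflict. We prove that the number of
restarts in this simulation is nearly optimal. There are formulas which
CDCL can refute with $L^{1+o(1)}$ conflicts and restarts, but which need
$L^{\Omega(\varepsilon\log\log L)}$ steps if only $L^{1-\varepsilon}$
restarts are allowed. The lower bound is for greedy solvers, which learn
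by unit propagation and do not search past a conflict. It covers every
asserting learning scheme and every choice of decisions. Consequently,
CDCL with a fixed restart schedule polynomially simulates resolution if
and only if it restarts $T^{\Omega(1)}$ times in its first $T$
conflicts. The Luby schedule is thus sufficient, and geometric schedules
are not. Our formulas have unbounded width. For CNFs of bounded width we
show that a constant number of restarts is enough, for a greedy solver
that may branch on implied variables and learn non-minimal clauses.
\end{abstract}

\begin{flushright}
{\it ``Begin at the beginning,'' the King said gravely,\\
``and go on till you come to the end: then stop.''}\\
Lewis Carroll
\end{flushright}

\section{Introduction}\label{sec:intro}

A SAT solver based on conflict-driven clause learning (CDCL) restarts
from time to time: it discards its partial assignment and keeps the
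clauses it has learned. Pipatsrisawat and Darwiche~\cite{PD} and
Atserias, Fichte and Thurley~\cite{AFT}, following~\cite{BKS}, showed
that such a solver polynomially simulates resolution when it makes
suitable decisions. Their simulations spend restarts on each clause of
the resolution proof in turn. Elffers et al.~\cite{EJL} point out that
solvers which restart less often are poorly understood.

Most work has concerned the extreme case of no restarts, through the
proof systems pool resolution~\cite{VG}, regRTI and regWRTI~\cite{BHJ}.
Bonet, Buss and Johannsen~\cite{BBJ} and Buss and
Ko{\l}odziejczyk~\cite{BK} found short regRTI refutations for three
candidates for a separation from resolution, the last being the Stone
tautologies of~\cite{AJPU}. These systems allow the search to continue
after a clause has been falsified. Actual solvers are greedy, and
\cite{BK} leaves open whether its refutations can be made so. Restarts
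can also be avoided by adding new variables and clauses to the
formula~\cite{BKS,BHJ}. In particular, Beame and Sabharwal~\cite{BS} add
a counter whose conflicts cause backjumps that serve as restarts. In the
other direction, Li et al.~\cite{LFVPG} prove that restarts give
exponential speedups for particular decision heuristics. Their bounds do
not apply to a solver that makes the best possible decisions.

This paper determines how many restarts a greedy solver needs in order
to simulate resolution on an unmodified formula. In the worst case it
needs about as many as there are clauses in the resolution proof, up to
$o(1)$ in the exponent. The hard formulas are relatives of the Stone
tautologies, in which the colors of the stones are the literals of the
formula itself. We also prove a complementary upper bound for formulas
of bounded width, in a more permissive model of greedy search.

We first define the solvers, and then state the theorems. Logarithms
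are base~2.

\begin{defi}
A \emph{clause} is a set of literals on distinct variables, read as a
disjunction. Its \emph{width} is its cardinality, and a \emph{$w$-CNF}
is a set of clauses of width at most~$w$. A partial assignment is
identified with the set of literals it makes true. For a set $\tau$ of
literals, $\ov\tau$ is the set of their negations. Thus $\tau$
\emph{falsifies} $C$ if $\ov C\subseteq\tau$. The \emph{size} of a
resolution refutation is its number of clauses.

Let $\Delta$ be a set of clauses. \emph{Unit propagation} extends an
assignment by making a literal true whenever all the other literals of
some clause of~$\Delta$ containing it are false. The assignment~$\tau$
\emph{fails} in~$\Delta$ if unit propagation from~$\tau$ falsifies a
clause of~$\Delta$. A clause~$C$ is \emph{UP-derivable} from~$\Delta$ if
$\ov C$ fails in~$\Delta$.
\end{defi}

\begin{defi}
A \emph{CDCL solver} maintains a set of clauses and a sequence of
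literals, the \emph{trail}. It extends the trail by unit propagation, in
any order, until it finds a falsified clause (a \emph{conflict}) or no
clause is unit or falsified. Only in the latter case may it append a
\emph{decision}, which is any literal on an unassigned variable. Each
decision begins a new \emph{level} of the trail.

A conflict before the first decision ends the refutation. At any other
conflict the solver learns an \emph{asserting clause}: a UP-derivable
clause which is falsified by the trail and has exactly one
literal~$\ell$ assigned at the last level. It then removes one or more
final levels, leaving the other literals of the clause false, and
appends~$\ell$. A \emph{restart} removes the first decision and
everything after it.
\end{defi}

The first-UIP and decision schemes, with or without clause minimization,
learn asserting clauses. The lower bound uses only a few features of
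CDCL, which the next definition isolates.

\begin{defi}\label{def:run}
Let $\Gamma$ be a set of clauses in $N$ variables. A \emph{greedy run}
on~$\Gamma$ maintains a set~$\Delta$ of clauses, initially~$\Gamma$, and
a trail~$\tau$, initially empty. The literals of~$\tau$ are on distinct
variables of~$\Gamma$, and each is marked \emph{chosen} or
\emph{asserted}. Let $\tau^*$ be~$\tau$ if $\tau$ falsifies no clause
of~$\Gamma$, and $\tau$ without its last literal otherwise. There are
four kinds of steps.
\begin{description}
\item[Extend] If $\tau$ falsifies no clause of~$\Gamma$, append any
literal, marked chosen.
\item[Learn] Add to~$\Delta$ a clause which is UP-derivable
from~$\Delta$ and is falsified by $\tau^*$, or by $\tau^*$ extended with
one more literal. At most $N$ of these steps occur in a row.
\item[Backjump] Remove a chosen literal and everything after it, and
append any literal, marked asserted.
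\item[Restart] Make the trail empty.
\end{description}
The \emph{length} of the run is its number of steps. It is a
\emph{greedy refutation} if it learns the empty clause.
\end{defi}

\begin{prop}\label{prop:cdcl}
A CDCL refutation with $T$ conflicts and $R$ restarts yields a greedy
refutation with $R$ restarts and length at most $(N+2)(T+R+1)$. This
remains true if the solver deletes learned clauses.
\end{prop}
\begin{proof}
Ignore deletions. Record each decision by an Extend step. Record the
propagated literals by Extend steps as well, but only when propagation
has finished without a conflict. At a conflict, $\tau^*$ is then an
initial segment of the solver's trail which contains all levels but the
last. Hence the asserting clause can be added by a Learn step, and the
change to the trail is a Backjump step. At the final conflict the empty
clause is UP-derivable.
\end{proof}

Here are the main results.

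\begin{thm}\label{thm:main}
For all large~$g$ there is an explicit set~$\Gamma_g$ of clauses with
the following properties, where $L=2^{g(g-3)}$.
\begin{description}
\item[\rm(a)] $\Gamma_g$ has $L^{o(1)}$ variables, at most $L^{1+o(1)}$
clauses, each of width $o(\log L)$, and a resolution refutation of size
at most $L^{1+o(1)}$.
\item[\rm(b)] With any asserting learning scheme and suitable decisions,
CDCL refutes $\Gamma_g$ with at most $L^{1+o(1)}$ conflicts and
restarts.
\item[\rm(c)] For every $\varepsilon>0$ and all large enough~$g$, every
greedy refutation of~$\Gamma_g$ with at most $L^{1-\varepsilon}$
restarts has length at least $L^{\varepsilon(\log\log L)/100}$.
\end{description}
\end{thm}

The number of restarts therefore gives a strict hierarchy: for every
$\varepsilon>0$, raising it from $R$ to $R^{1+\varepsilon}$ can give a
superpolynomial speedup. In part~(c) the solver may restart at the best
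possible moments. For policies fixed in advance we get an exact
criterion. A \emph{restart schedule} is a set of positive integers, and
the solver restarts after its $t$-th conflict exactly when $t$ is in the
set. Let $r(T)$ be the number of members which are at most~$T$.

\begin{thm}\label{thm:schedule}
Fix an asserting learning scheme and a restart schedule. Then CDCL, with
nondeterministic decisions and without clause deletion, polynomially
simulates resolution if and only if there is a $\delta>0$ such that
$r(T)\ge T^\delta$ for all large~$T$.
\end{thm}

The Luby schedule~\cite{LSZ} has $r(T)=\Theta(T/\log T)$. A geometric
schedule, as in the original MiniSat~\cite{ES}, has $r(T)=O(\log T)$.
The ``if'' direction of the theorem is essentially in~\cite{PD,AFT}; the
contribution here is the converse.

The last theorem shows that part~(c) of Theorem~\ref{thm:main}, as a
statement about all greedy runs, requires clauses of unbounded width. It
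concerns the following solver.

\begin{defi}
In a \emph{lazy run} the trail holds only decisions and asserted
literals. If the trail does not fail in the current set of clauses, the
solver may restart from the empty trail, or decide any literal whose
variable occurs in the formula and not on the trail. If the trail fails,
there is a \emph{conflict}. The solver must then choose a failing
set~$D$ of decisions from the trail, and learn~$\ov D$. If $D$ is empty,
the refutation is complete. Otherwise, let $z$ be the last member
of~$D$. The solver removes the first decision that follows all members
of $D\setminus\{z\}$, together with everything after it, and
asserts~$\ov z$.
\end{defi}

The set of all decisions is always a possible choice of~$D$, since the
asserted literals follow from it by unit propagation. A lazy run is a
greedy run, and it never ignores a contradiction that unit propagation
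can find. It differs from CDCL in that it may branch on a variable which
unit propagation would have assigned. We also use the fact that $D$ need
not be minimal.

\begin{thm}\label{thm:lazy}
For every $w$ there is a constant~$c$ such that every $w$-CNF with $N$
variables and a resolution refutation of size~$S$ has a lazy refutation
with at most $c$ restarts and $O(NS^c)$ conflicts.
\end{thm}

Section~\ref{sec:formulas} defines $\Gamma_g$ and proves parts (a)
and~(b) of Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves
part~(c) and Theorem~\ref{thm:schedule}. Section~\ref{sec:lazy}, which
can be read independently, proves Theorem~\ref{thm:lazy}.

The idea of the lower bound is as follows. The formula expresses an
induction of length~$L$, with one case for each literal~$z$ at every
step. While $z$ is on the trail, the case for~$z$ causes a conflict too
early for a greedy solver to learn the lemma that settles it. The
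induction then barely advances for the assignments that make $z$ false.
So the solver has to keep changing its trail, and the difficulty is that
it can do this by backjumping. We observe that, between restarts, the
trails form a binary tree. A nearly uniform random assignment agrees
with very few nodes of such a tree, however large the tree is. The upper
bound exploits the gap between uniform and nearly uniform: each clause
of bounded width rules out a constant fraction of all assignments, and
this saving can be compounded.

\section{The formulas and their short refutations}\label{sec:formulas}

The formulas say that every stone placed on a vertex leads to a heavier
one. Each variable is used at many steps of the induction, as in the
supercritical tradeoffs of Razborov~\cite{Raz} and Buss and
Thapen~\cite{BT}. Fix a large~$g$, and set
\[
m=2^g,\qquad L=m^{g-3},\qquad k=\lfloor(\log g)/3\rfloor,\qquad
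K=3k2^k,\qquad B=kK .
\]
We assume $g$ is large enough that $k\ge6$ and $B\le\sqrt g$.

\begin{defi}
A \emph{cell} is a set of $k$ variables. It is \emph{odd} or \emph{even}
according to the parity of their values. A \emph{switch} consists of $K$
disjoint cells, and so has $B$ variables. It is \emph{on} if at least
three of its cells are odd, and \emph{warm} if at least two are.

The \emph{vertices} are $0,\ldots,m-1$. A \emph{stone} is a sequence
$s=(s_1,\ldots,s_g)$ of digits in base~$m$. The first three digits form
its \emph{color}, a number below~$m^3$. The others form its
\emph{weight}, a number below~$L$. The stone with weight~$t$ and
color~$c$ is written $(t,c)$.

Each vertex~$u$ has its own switches $X_{u,i,a}$, for $1\le i\le g$ and
$0\le a<m$. It \emph{carries} the stone~$s$ if the $g$ switches
$X_{u,i,s_i}$ are all on. The stone is \emph{warm on}~$u$ if they are
all warm. The vertex has $4g$ further switches, whose on/off states
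spell in binary a vertex~$v$ and a color~$c$. We say that $u$
\emph{points to} $(v,c)$.
\end{defi}

The number of variables is $N=m(gm+4g)B<m^3/2$. We can therefore give
each literal~$z$ its own color $\col(z)\ne0$.

\begin{defi}
The clauses of $\Gamma_g$ express the following, for all vertices $u,v$,
stones~$s$, colors~$c$ and literals~$z$.
\begin{enumerate}
\item[(1)] Vertex~$0$ carries the stone $(0,0)$.
\item[(2)] If $s$ has weight $t<L-1$, and $u$ carries~$s$ and points to
$(v,c)$, then $v$ carries $(t+1,c)$.
\item[(3)] If $s$ has weight $L-1$, then $u$ does not carry~$s$.
\item[(4)] If $s$ has color $\col(z)$ and $z$ is true, then $s$ is not
warm on~$u$.
\end{enumerate}
An instance of (1), (2) or~(3) contributes the clause $\ov\pi$ for each
assignment~$\pi$ to all the variables of the switches involved that
violates it. An instance of~(4) contributes $\ov\pi\cup\{\ov z\}$ for
each assignment~$\pi$ that sets exactly two cells in each switch
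$X_{u,i,s_i}$, makes these cells odd, and does not contain~$\ov z$.
\end{defi}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
There are $Lm^{O(1)}$ instances of (1)--(4), and each involves at most
$6gB\le6g^{3/2}$ variables. Since $\log L=g(g-3)$, this gives the bounds
on the number and the width of the clauses. Also $N<m^3=L^{o(1)}$.

Let $\Lambda(u,s)$ be the set of clauses $\ov\pi$ such that $\pi$ sets
exactly the switches $X_{u,i,s_i}$ and turns them all on. We derive a
subclause of each such clause, by downward induction on the weight~$t$
of~$s$. For $t=L-1$ they are clauses of type~(3). For $t<L-1$,
extend~$\pi$ by a decision tree. It first queries the pointer switches
of~$u$, obtaining $(v,c)$, and then the unset variables in the switches
for $(t+1,c)$ at~$v$. Each leaf falsifies a clause of type~(2) or a
clause in $\Lambda(v,(t+1,c))$. So the tree gives a resolution
derivation of a subclause of~$\ov\pi$ with $2^{O(gB)}$ inferences. A
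last decision tree refutes $\Lambda(0,(0,0))$ together with the clauses
of type~(1). The total size is $L\,2^{O(gB)}=L^{1+o(1)}$.
\end{proof}

This refutation does not use the clauses of type~(4). Their only purpose
is to cause conflicts. Part~(b) follows from part~(a) and the next
proposition, by restarting after every conflict. We include its proof
because Theorem~\ref{thm:schedule} needs it for arbitrary schedules.

\begin{prop}[\cite{PD,AFT}]\label{prop:pd}
Let $\Gamma$ have $N$ variables and a resolution refutation of size~$S$.
For every asserting learning scheme and every restart schedule, there
are decisions with which CDCL without clause deletion refutes~$\Gamma$
after at most $N^2S$ restarts.
\end{prop}
\begin{proof}
Say $C$ is \emph{absorbed at} $\ell\in C$ if unit propagation from
$\ov{C\setminus\{\ell\}}$ derives~$\ell$ or fails, and \emph{absorbed}
if this holds for all $\ell\in C$. Initial clauses are absorbed, and
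learning preserves absorption. A resolvent~$C$ of two absorbed clauses
is UP-derivable. Suppose it is not absorbed at~$\ell$, and let $U$ be
the closure of $\ov{C\setminus\{\ell\}}$ under unit propagation. After a
restart, make decisions from $\ov{C\setminus\{\ell\}}$ until the trail
is~$U$, and then decide~$\ov\ell$. A conflict follows, and the asserting
clause is unit under~$U$. Continue arbitrarily until the next restart.
Now $U$ has grown or fails, so $C$ is absorbed at~$\ell$ after at most
$N$ such rounds. Treat the clauses of the refutation in order. At the
end the empty clause is UP-derivable, and the solver stops.
\end{proof}

\section{The lower bound}\label{sec:lower}

This section proves Theorem~\ref{thm:main}(c), in the form of a tradeoff.

\begin{thm}\label{thm:tradeoff}
For large~$g$, a greedy refutation of~$\Gamma_g$ with $R$ restarts has
length
\[
T\ \ge\ \Bigl(\frac{L}{m^4(R+1)}\Bigr)^{k/6}.
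\]
\end{thm}

Fix such a refutation. We may assume $T\le L^k$. Put
$W=\lceil2\log T\rceil+4$. Then $W=O(kg^2)$, so $2W\le m$ for large~$g$.
We first use a random restriction to divide the run into few periods,
and then show that each period advances the induction by at most $W+1$
steps. Using a random restriction of parities to remove wide clauses is
standard; see~\cite{Ben}. Here the same restriction also controls the
trails.

\subsection*{Dividing the run into periods}

Choose a partial assignment~$\rho$ as follows, independently for each
switch. Select three of its cells uniformly at random, and call them
\emph{open}. Leave these unassigned, and give every other cell an
independent, uniformly random even assignment.

\begin{lem}\label{lem:prob}
If $\tau$ is an assignment to $j$ variables, then $\rho$ is consistent
with~$\tau$ with probability at most $2^{-j(1-3/k)}$.
\end{lem}
\begin{proof}
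By independence it suffices to consider one switch. Suppose $\tau$ sets
$j_i\ge1$ variables in cell~$i$, for $i\in I$. Given that cell~$i$ is
not open, its assignment is consistent with~$\tau$ with probability
$2^{-j_i}$ if $j_i<k$, and at most $2^{-(k-1)}$ if $j_i=k$. Both are at
most $p_i=2^{-j_i(1-1/k)}$. Any $a$ given cells are all open with
probability at most $(3/K)^a$, and $3/K=2^{-k}/k\le p_i/k$. Summing over
the possible sets of open cells in~$I$ gives the bound
\[
\prod_{i\in I}\Bigl(p_i+\frac3K\Bigr)\ \le\
\Bigl(1+\frac1k\Bigr)^{j}2^{-j(1-1/k)}\ \le\ 2^{-j(1-3/k)}.\qedhere
\]
\end{proof}

\begin{defi}
A \emph{period} is a set of Learn steps which is consecutive in the
sequence of all Learn steps of the run, and is of one of two kinds.
Either it has a single member, or it is \emph{blocked} by a literal~$z$.
This means that $z$ is false under~$\rho$, and $z\in\tau^*$ at every
step of the period.
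\end{defi}

\begin{lem}\label{lem:periods}
There is a choice of~$\rho$ which satisfies every learned clause of
width at least~$W$, and for which the Learn steps can be partitioned
into at most
\[
P\ =\ 6N(R+1)\,W\,T^{6/k}
\]
periods.
\end{lem}
\begin{proof}
The trails of the run form a forest. There is a root for the start of
the run and one for each restart. Each Extend or Backjump step creates a
node for the new trail. Its parent is the most recent node for that
trail without its last literal. So there are $R+1$ roots and at most $T$
other nodes, and the depth of a node is the length of its trail.

Every node has at most two children. Indeed, its first child ends in a
chosen literal, and a Backjump may replace this by an asserted literal.
The asserted literal can be removed only by a restart, or by a Backjump
that also removes an earlier literal. In both cases the run leaves the
subtree of the node for good. Note also that each node is the current
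trail only until the next step that is not a Learn step. Hence at most
$N$ Learn steps are made at any node.

Call a node \emph{alive} if its trail is consistent with~$\rho$. There
are at most $(R+1)2^j$ nodes of depth~$j$. For $j\le2\log T$,
Lemma~\ref{lem:prob} shows that the expected number of them which are
alive is at most $(R+1)2^{3j/k}\le(R+1)T^{6/k}$. Since $k\ge6$, a node
of greater depth is alive with probability at most $1/T$. So the
expected number of alive nodes is at most $(R+1)WT^{6/k}$, and with
probability at least $1/2$ their number is at most twice this. By the
same lemma, a clause of width at least~$W$ is left unsatisfied with
probability at most $2^{-W/2}\le1/(4T)$. Thus some~$\rho$ satisfies all
such learned clauses and leaves at most $P/(3N)$ nodes alive.

Make each Learn step at an alive node a period by itself. The roots are
alive, so every other Learn step occurs in the subtree of a node~$v$
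which is not alive but has an alive parent. The last literal~$z$ of the
trail of~$v$ is false under~$\rho$. If this trail falsifies a clause
of~$\Gamma_g$, then $v$ has no children, and we again make each of its
Learn steps a period. Otherwise $z\in\tau^*$ throughout the subtree, and
its Learn steps form one period, blocked by~$z$. This gives at most $3N$
periods for each alive node.
\end{proof}

Fix this $\rho$ and this partition. Call a color \emph{safe} if it is
$0$, or is $\col(z)$ for a literal~$z$ which is false under~$\rho$.

\subsection*{Positions}

We trace the refutation backwards from the empty clause, maintaining an
assignment that falsifies the current clause, as in the
Prover--Adversary games of~\cite{Pud}. The function~$f$ below records
the stones that have been placed or promised.

\begin{defi}
A \emph{position} is a triple $(\theta,M,f)$. Here $M$ is a set of
vertices, $\theta$ extends~$\rho$ by assigning exactly the open cells of
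the vertices in~$M$, and $f$ is a partial function from vertices to
stones. We require:
\begin{description}
\item[\rm i] $f(0)=(0,0)$.
\item[\rm ii] A vertex $u\in M$ carries $f(u)$ if this is defined, and
carries no other stone.
\item[\rm iii] If $u\in M$, $f(u)$ has weight~$t$, and $u$ points to
$(v,c)$, then $f(v)=(t+1,c)$.
\item[\rm iv] Every stone which is in the range of~$f$, or is warm on a
vertex of~$M$, has a safe color.
\end{description}
The \emph{weight} of the position is the largest weight in the range
of~$f$. The position is \emph{small} if $|M|<W$ and
$|M\cup\dom f|<2W$. It \emph{falsifies} a clause if $\theta$ does.
\end{defi}

\begin{lem}\label{lem:initial}
A position of weight less than $L-1$ falsifies no clause of~$\Gamma_g$.
\end{lem}
\begin{proof}
Outside~$M$, no switch is completely assigned and no assigned cell is
odd. So a falsified clause comes from an instance of (1)--(4) whose
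switches all belong to vertices of~$M$. Conditions i and~ii exclude
type~(1), and ii and~iii exclude type~(2). Condition~ii and the weight
bound exclude type~(3). For type~(4), condition~iv shows that $z$ is
false under~$\rho$, and hence under~$\theta$.
\end{proof}

\begin{lem}\label{lem:shrink}
If a position $(\theta,M,f)$ falsifies a learned clause~$C$, then so
does a small position $(\theta',M',f')$ with $f'\subseteq f$.
\end{lem}
\begin{proof}
Since $\rho$ does not satisfy~$C$, its width is less than~$W$. Let $M'$
be the set of vertices in~$M$ that have a variable in~$C$, and unassign
the open cells of all other vertices. Restrict $f$ to vertex~$0$, the
vertices in $M'\cap\dom f$, and the vertices to which the latter point.
\end{proof}

\begin{lem}\label{lem:step}
Let $(\theta,M,f)$ be a small position of weight at most $h<L-1$ which
falsifies a learned clause~$C$, and let $c$ be a safe color. Then some
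clause present before $C$ was learned is falsified by a position
$(\theta',M',f')$, where $f'$ extends~$f$ by at most one value. This
value has color~$c$ and weight at most $h+1$.
\end{lem}
\begin{proof}
If $\theta$ falsifies an earlier clause, we are done. Otherwise, since
$\ov C\subseteq\theta$ and $C$ is UP-derivable, some earlier clause is
unit under~$\theta$. It is falsified by $\theta\cup\{\ell\}$, for a
literal~$\ell$ in an open cell of a vertex $u\notin M$. Put
$M'=M\cup\{u\}$. As $k\ge2$, we can make $\ell$ true and still give each
open cell of~$u$ whichever parity we like.

If $u\notin\dom f$, make them all even and let $f'=f$. Otherwise let $t$
be the weight of~$f(u)$. Choose a vertex $v\notin M\cup\dom f$, which is
possible because $2W\le m$, and set $f'(v)=(t+1,c)$. Make the three open
cells odd in just those switches that must be on for $u$ to carry $f(u)$
and point to $(v,c)$. Make all other open cells of~$u$ even. Then $f(u)$
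is the only stone warm on~$u$, and conditions i--iv hold.
\end{proof}

The next lemma is where the clauses of type~(4) are used. A blocked
period may be very long. But its clauses cannot completely describe a
stone of the blocked color, so such a stone can always be taken back.

\begin{lem}\label{lem:period}
Let $h+W+1<L-1$. Suppose a position of weight at most~$h$ falsifies a
clause present at the end of a period. Then a position of weight at most
$h+W+1$ falsifies a clause present at the start of that period.
\end{lem}
\begin{proof}
For a period with a single step, this follows from Lemmas
\ref{lem:shrink} and~\ref{lem:step}, with $c=0$. So suppose the period
is blocked by~$z$. Then $\col(z)$ is safe. Call a position
\emph{admissible} if its weight is at most $h+W+1$, and all stones of
weight greater than~$h$ in the range of~$f$ have color $\col(z)$. The
given position is admissible. Let $C$ be the earliest clause of the run
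that is falsified by an admissible position, counting the clauses
of~$\Gamma_g$ first. It suffices to derive a contradiction from the
assumption that $C$ is learned during the period.

By Lemma~\ref{lem:shrink}, $C$ is falsified by a small admissible
position $(\theta,M,f)$. As $|M|<W$, there is a~$t$ with $h<t\le h+W$
such that no $f(u)$ with $u\in M$ has weight~$t$. We remove all stones
heavier than~$t$.

Let $u\in M$ be such that $s=f(u)$ has weight greater than~$t$. Then $u$
carries~$s$, and $s$ has color $\col(z)$. Only open cells can be odd, so
all three open cells are odd in each switch $X_{u,i,s_i}$. We claim that
some variable of these $3g$ cells does not occur in~$C$. Otherwise
$\ov C$ makes all of them odd. When $C$ was learned, $\tau^*$ contained
$\ov C$ except for at most one literal. So $\tau^*$ made at least two
cells odd in each $X_{u,i,s_i}$. It also contained~$z$, and therefore
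falsified a clause of type~(4). But $\tau^*$ never falsifies a clause
of~$\Gamma_g$, because every proper initial segment of a trail has been
extended by an Extend step. This proves the claim.

For each such~$u$, flip one of these variables that does not occur
in~$C$. The resulting assignment still extends~$\rho$ and falsifies~$C$.
One odd cell of~$u$ has become even, so $u$ now carries no stone, and no
new stone is warm on~$u$. Delete from~$f$ all values of weight greater
than~$t$. Conditions i, ii and~iv continue to hold. So does~iii: for a
vertex remaining in $M\cap\dom f$ the weight is less than~$t$, so the
value at the vertex it points to has been kept.

We now have a small admissible position of weight at most $h+W$ that
falsifies~$C$. Lemma~\ref{lem:step}, with $c=\col(z)$, gives an
admissible position that falsifies an earlier clause. This contradicts
the choice of~$C$.
\end{proof}

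\subsection*{Finishing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The position with $\theta=\rho$, $M=\emptyset$ and $\dom f=\{0\}$ has
weight~$0$ and falsifies the empty clause. Suppose $P(W+1)<L-1$. Apply
Lemma~\ref{lem:period} to each period in turn, from the last to the
first. This yields a position of weight less than $L-1$ which falsifies
a clause of~$\Gamma_g$, contrary to Lemma~\ref{lem:initial}. Therefore,
for large~$g$,
\[
L\ \le\ 1+6N(R+1)W(W+1)T^{6/k}\ \le\ m^4(R+1)T^{6/k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We may assume $\varepsilon\le1$, as the restart bound is a bound of at
least one restart. For large~$g$ we have
$m^4(R+1)\le L^{1-\varepsilon/2}$ and $k\ge(\log\log L)/7$. Hence
$T\ge L^{\varepsilon(\log\log L)/84}$.
\end{proof}

To be explicit, part~(c) is to be read with $0<\varepsilon\le1$, a
restriction omitted from its statement above. The case $\varepsilon=1$
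already includes all runs without restarts, and no larger exponent is
claimed for $\varepsilon>1$.

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Suppose $r(T)\ge T^\delta$ for all large~$T$. The refutation of
Proposition~\ref{prop:pd} then has $O((N^2S)^{1/\delta})$ conflicts.

Conversely, suppose the simulation holds, and write $L_g$ for
$2^{g(g-3)}$. By Theorem~\ref{thm:main}(a) there is an~$a$ such that,
for large~$g$, the solver refutes $\Gamma_g$ with at most $L_g^a$
conflicts. By Proposition~\ref{prop:cdcl} and
Theorem~\ref{thm:main}(c), it makes more than $L_g^{1/2}$ restarts.
Given a large~$T$, take the greatest~$g$ with $L_g^a\le T$. Since
$L_{g+1}\le L_g^2$, we get $r(T)\ge L_g^{1/2}\ge T^{1/(4a)}$.
\end{proof}

\section{Formulas of bounded width}\label{sec:lazy}

This section proves Theorem~\ref{thm:lazy}. As in~\cite{BS}, backjumps
will do the work of restarts. No counter is added, however. We build one
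from literals of the formula that are implied by earlier decisions.

Fix $w\ge1$, $N$ and~$S$. Call a set of clauses \emph{easy} if it has at
most $N$ variables and contains a $w$-CNF with a resolution refutation
of size at most~$S$. An easy set~$\Delta$ remains easy when clauses are
learned. So does its restriction $\Delta|_\alpha$ by an
assignment~$\alpha$. A \emph{phase} of a run is a maximal segment
without a restart.

\begin{defi}
A pair $(r,T)$ is \emph{achievable} if every easy set has a lazy
refutation with at most $r$ phases and at most $T$ conflicts.
\end{defi}

We use two routines, and of course stop whenever the empty clause is
learned. To \emph{settle} is to learn the negation of all current
decisions, repeatedly, until the trail no longer fails, and then to
restart. To \emph{record} a failing assignment~$D$ is to decide its
members, starting from the empty trail, until the trail fails, and then
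to settle. Recording takes one phase and at most $N+1$ conflicts, and it
learns a subclause of~$\ov D$.

If subclauses of the premises of a resolvent~$C$ are present, then
$\ov C$ fails. We can thus record $\ov C$ for each clause~$C$ of a
refutation in turn. So $(S,(N+1)S)$ is achievable.

\begin{lem}\label{lem:halve}
There is a constant~$H$, depending only on~$w$, such that if $(r,T)$ is
achievable, then so is $\bigl(r/2+H,\ H(T+r+N+1)\bigr)$.
\end{lem}
\begin{proof}
Let $q\ge2$ and $e\ge1$ be constants to be chosen later, and put
$H=w^{q(e+1)}$. Let $\Delta$ be easy, by virtue of the
$w$-CNF~$\Gamma$. During the construction, $\Delta$ denotes the current
set of clauses.

\medskip\noindent\emph{A tree of cases.}
We define a tree of assignments, with the empty assignment at the root.
A node is a leaf if it falsifies a clause of~$\Gamma$ or has depth
$q(e+1)$. At any other node, pick a clause of~$\Gamma$ that it does not
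satisfy, with unassigned literals $\ell_1,\ldots,\ell_j$. The node has
one child for each $i=j,\ldots,1$, in this order from left to right.
Child~$i$ adds the \emph{guesses} $\ov\ell_1,\ldots,\ov\ell_{i-1}$ and
the \emph{consequence}~$\ell_i$. Let $G(\alpha)$ be the set of all
guesses in the node~$\alpha$. There are at most $H$ leaves.

We treat the leaves from left to right. To \emph{treat} $\alpha$ is to
learn a subclause of $\ov{G(\alpha)}$. The rightmost leaf has no
guesses, so this completes the refutation.

Suppose $\alpha$ is the next leaf to be treated. We claim that for every
node~$\beta$ on the branch to~$\alpha$, unit propagation from $G(\beta)$
fails or derives all of~$\beta$. By induction along the branch, only the
last consequence~$\ell_i$ of~$\beta$ needs to be considered. If $i=j$,
it is propagated by the clause picked at the parent. If $i<j$, the
rightmost leaf below the preceding sibling has the guesses
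$G(\beta)\cup\{\ov\ell_i\}$, and the clause learned when treating it
propagates~$\ell_i$ or is falsified. This proves the claim.

If $G(\alpha)$ fails, we simply record it. Assume from now on that it
does not. Then $G(\alpha)$ propagates all of~$\alpha$. So $\alpha$ does
not fail, and it has full depth. Divide its branch into segments
$0,\ldots,e$, each of $q$ edges. Segment~$i$ has $q$ consequences and
some number~$d_i$ of guesses.

\medskip\noindent\emph{Base trails.}
A \emph{pattern} is a binary word $y_1\cdots y_e$, where the part~$y_i$
has length $d_i+q-1$ and at most $q-1$ ones. The number of patterns is
\[
F(\alpha)=\prod_{i=1}^e F(d_i),\qquad\text{where}\quad
F(d)=\sum_{j\le q-1}\binom{d+q-1}{j}.
\]
A \emph{base trail} for the pattern begins with the guesses of
segment~$0$, as decisions. It continues with one literal for each bit,
which is a decision for a zero and is asserted for a one. The literals
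for~$y_i$ are the $d_i$ guesses of segment~$i$, placed at the first
$d_i$ zeros, and all but one of the consequences of segment $i-1$,
placed at the other bits. Thus every base trail is contained in~$\alpha$
and has all of $G(\alpha)$ among its decisions.

Let $\Pi$ be a lazy refutation of $\Delta|_\alpha$ with at most $r$
phases and $T$ conflicts. We decide a base trail for the all-zero
pattern, and carry out~$\Pi$ on top of it. When $\Pi$ chooses a nonempty
set~$D$ at a conflict, we choose $D$ together with the decisions of the
base trail. The backjump is then the same as in~$\Pi$, and the learned
clause restricts under~$\alpha$ to that of~$\Pi$. Since the base trail
propagates~$\alpha$, our trail fails exactly when the trail of~$\Pi$
does.

When $\Pi$ restarts, we move to the next pattern in lexicographic order.
This changes a zero, in some part~$y_i$, to a one, and makes all later
bits zero. Let $b$ be the consequence of segment $i-1$ which is not on
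the trail. The trail does not fail, since $\Pi$ was allowed to restart.
Decide~$\ov b$. Let $D$ consist of~$\ov b$ and all decisions that
precede the changed bit. It contains the guesses of segments
$0,\ldots,i-1$, so it fails by the claim. There is thus a conflict, and
we learn~$\ov D$. The backjump removes the decision at the changed bit
and everything after it, and asserts~$b$. We then fill in the rest of a
base trail by decisions. No conflict interrupts this, because $\ov D$ is
satisfied by~$\alpha$ and so $\alpha$ still does not fail. For the same
reason $\Delta|_\alpha$ is unchanged, and $\Pi$ can continue.

Only when the patterns are exhausted do we make a real restart, and
return to the all-zero pattern. When $\Pi$ is about to learn the empty
clause, $G(\alpha)$ fails. We then learn $\ov{G(\alpha)}$ and settle.
Altogether, treating~$\alpha$ takes at most $\lceil r/F(\alpha)\rceil$
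phases and $T+r+N+1$ conflicts.

\medskip\noindent\emph{Counting the phases.}
It remains to choose $q$ and~$e$ so that
$\sum_\alpha1/F(\alpha)\le1/2$, where the sum is over the leaves of full
depth. A leaf is determined by the numbers of guesses on the edges of
its branch. Let $a_d$ be the number of sequences in
$\{0,\ldots,w-1\}^q$ with sum~$d$. Then
\[
\sum_\alpha\frac1{F(\alpha)}\ \le\ w^q\gamma^e,\qquad\text{where}\quad
\gamma=\sum_{d=0}^{(w-1)q}\frac{a_d}{F(d)} .
\]
Fix $d$ and let $x=\max\{1/2,\ d/(d+q-1)\}$. Since $a_d$ is a
coefficient of $(1+x+\cdots+x^{w-1})^q$,
\begin{equation}\label{eq:a}
a_d\,x^d(1-x)^q\ \le\ (1-x^w)^q\ \le\ (1-2^{-w})^q .
\end{equation}
On the other hand,
\begin{equation}\label{eq:F}
F(d)\,x^d(1-x)^{q-1}\ \ge\ \frac1{d+q}.
\end{equation}
For $d\ge q-1$, this holds because
$\binom{d+q-1}{d}x^d(1-x)^{q-1}$ is the largest of the $d+q$
probabilities of a binomial distribution. For $d<q-1$, it holds because
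$x=1/2$ and $F(d)\ge2^{d+q-2}$. Both $d+q$ and $1/(1-x)$ are at
most~$wq$, and so is the number of values of~$d$. Hence \eqref{eq:a}
and~\eqref{eq:F} give $\gamma\le(wq)^3(1-2^{-w})^q$. Choose $q$ so that
this is at most~$1/2$, and then $e$ so that $2^e\ge2w^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
Start from $(S,(N+1)S)$. By induction, $i$ applications of
Lemma~\ref{lem:halve} give at most $S/2^i+2H$ phases and at most
$(3H)^i(N+1)(S+2H)$ conflicts. For $i=\lceil\log S\rceil$ there are at
most $2H$ restarts and $O(NS^{1+\log(3H)})$ conflicts.
\end{proof}

We do not know whether Theorem~\ref{thm:lazy} holds for CDCL itself. The
proof relies on deciding~$\ov b$ when $b$ would already have been
propagated. A lower bound like Theorem~\ref{thm:main}(c) for bounded
width would have to use some feature of CDCL which
Definition~\ref{def:run} omits.

The lower bound does not apply to pool resolution or regRTI, which may
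search past a conflict. Nor does it cover all the greedy and
unit-propagating refutations of~\cite{BK}. These may reuse clauses from
the interior of the input derivation that closes a branch, and such a
clause can have many literals that are not falsified by the trail.
Finally, the exponent $\log\log L$ comes from the need for about $2^k$
cells in each switch, and we have not tried to optimize it.

\end{document}
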